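\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Horizon-Independent Suboptimality Bounds for MPPI Control\\
under Quadratic Growth and Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model predictive path integral (MPPI) control is widely used for deterministic optimal control problems. For a smooth nondegenerate problem with a fixed horizon, its infinite-sample solution is known to have a bias of second order in the noise scale $\beta$. We show that this can fail uniformly in the horizon: on a smooth controllable system, the error stays above $1/2$ once the horizon is of order $\beta^{-2}$. We then prove a bound $\mathcal{O}(\beta^2)$ for every stage in which neither the constant nor the range of $\beta$ depends on the horizon. It requires smoothness near the optimal trajectory, growth of the cost in both inputs and states, and controllability, each with horizon-independent constants. No convexity is needed, and active constraints are allowed under strict complementarity and a rank condition. With more smoothness, extrapolation gives horizon-independent bounds of any order. If no constraint is active, MPPI in a shrinking-horizon closed loop loses $\mathcal{O}(\beta^4)$ in cost per stage, also for unstable systems. Examples show that the orders two and four are attained.
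\end{abstract}

\section{Introduction and Overview}

A model predictive controller repeatedly solves an optimal control problem (OCP) over a horizon of $N$ stages, and good performance often calls for a large $N$. Model predictive path integral (MPPI) control \cite{Kappen2005,Williams2018} approximates the solution by a weighted average of randomly drawn input trajectories. It needs only simulations and accepts discontinuous costs. If the OCP is deterministic, the injected noise causes a bias that remains even with infinitely many samples. Deterministic MPPI \cite{Halder2025} reduces this bias by scaling the standard deviation with a factor $\beta$ and the temperature with $\beta^2$. Homburger, Messerer, Diehl, and Reuter \cite[Thm.~1, Cor.~1.1]{Homburger2025} showed by Laplace's method that the input error is then $\mathcal{O}(\beta^2)$ and the cost error is $\mathcal{O}(\beta^4)$, for a smooth unconstrained problem with a unique nondegenerate minimizer. Their horizon is fixed, and both the constants and the range of $\beta$ depend on it in an unspecified way. Recent nonasymptotic results \cite{Fiedler2026,Lei2026} cover nonsmooth costs and finitely many samples, but the temperature still has to be chosen according to the horizon. There is a common obstacle. These arguments show that the weighted samples concentrate near the optimal trajectory, whereas for fixed $\beta$ and large $N$ a typical weighted sample is far from that trajectory at some stages.

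\subsection{Contribution and Outline}
We remove the dependence on the horizon from the theorem of \cite{Homburger2025}. Under local smoothness, growth, and controllability (Assumptions~\ref{as_smooth}--\ref{as_ctrl}), the infinite-sample MPPI inputs satisfy
\[
\max_{0\le k<N}\|\tilde u_k(\beta)-u_k^\star\|\le C\beta^2\qquad\text{for }0<\beta\le\beta_0,
\]
with $C$ and $\beta_0$ independent of $N$. This is the first case of Thm.~\ref{thm_main}, which gives an expansion with remainder $C\beta^{2p}$ for data that are $C^{2p+1}$ near the optimal trajectory. Away from this trajectory the data need only be measurable and respect the growth condition. Hence obstacles, jumps, and other local minima are permitted. For problems without active constraints, Corollary~\ref{cor_value} bounds the shrinking-horizon closed-loop cost error by $CN\beta^4$, and by $CN\beta^{4p}$ after extrapolation. Corollary~\ref{cor_reg} verifies the assumptions for smooth, coercive, locally controllable regulation problems whose infinite-horizon minimizer is unique and nondegenerate.

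Section~\ref{sec_ocp} introduces the problem class and Section~\ref{sec_mppi} the MPPI solutions. The results are proved in Section~\ref{sec_sub} and compared with earlier work in Section~\ref{sec_alt}. Section~\ref{sec_ex} contains examples and counterexamples, and Section~\ref{sec_sum} concludes.

\subsection{Notation and Preliminaries}
We write $(x,y)$ for stacked vectors, $\one\{\cdot\}$ for indicators, and $\|\cdot\|$ for Euclidean and operator norms. For a vector made of the subvectors $\xi_i$ and $v_i$ of Section~\ref{sec_sub}, $|\cdot|$ is the largest Euclidean norm of these subvectors. A set $\{|\cdot|\le\delta\}$ is called a box. A constant is \emph{uniform} if it depends only on the parameters $n_x,n_u,p,\rho,M,\mu,m,\lambda$ introduced below, and so not on $N$. The letters $c$ and $C$ denote small and large positive uniform constants that may change from line to line.

\section{Optimal Control Problems with Long Horizons}\label{sec_ocp}

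\subsection{Deterministic Optimal Control}
Let $z_k=(x_k,u_k)\in\R^{n_x}\times\R^{n_u}$ follow the dynamics
\[
x_0=\overline x_0,\qquad x_{k+1}=f_k(z_k),\qquad k=0,\dots,N-1 .
\]
A trajectory, or a piece of one, is \emph{admissible} if $z_k\in Z_k$ at each of its stages. The overall cost of $U=(u_0,\dots,u_{N-1})$ is
\[
J(U)=\sum_{k=0}^{N-1}L_k(z_k)
\]
if its trajectory is admissible, and $+\infty$ otherwise. The maps $f_k$, the real-valued costs $L_k$, and the sets $Z_k$ are Borel. Terminal costs and constraints are included in the last stage. We fix an admissible minimizer $U^\star$ with trajectory $z_k^\star=(x_k^\star,u_k^\star)$. The \emph{tail problem} $(k,x)$ consists of the stages $k,\dots,N-1$ with initial state $x$. Its optimal value is $V_k(x)$, and $V_N:=0$.

\subsection{Regularity Assumptions}
Fix integers $p,m\ge1$ and numbers $\rho,M>0$ and $\mu\in(0,1)$. Let $\mathcal B_k$ be the closed ball of radius $\rho$ around $z_k^\star$.

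\begin{assumption}[Local smoothness]\label{as_smooth}
For each $k$ there is a vector-valued map $h_k$ with $h_k(z_k^\star)=0$ and $Z_k\cap\mathcal B_k=\{z\in\mathcal B_k: h_k(z)\ge0\}$. On $\mathcal B_k$, the maps $f_k,L_k,h_k$ are $C^{2p+1}$, and their derivatives of orders $1,\dots,2p+1$ are bounded by $M$.
\end{assumption}

The components of $h_k$ are the active constraints. If there are none for any $k$, so that $\mathcal B_k\subseteq Z_k$, we say that \emph{no constraint is active}. Deviations from the optimum are measured by
\[
d_k(z)=\min\{1,\|x-x_k^\star\|^2\}+\min\{\|u-u_k^\star\|,\|u-u_k^\star\|^2\}+\one\{z\in\mathcal B_k\}\,\|h_k(z)\|_1 .
\]
For a piece of a trajectory, $D$ denotes the sum of $d_k(z_k)$ over its stages.

\begin{assumption}[Growth]\label{as_growth}
Every admissible trajectory from $\overline x_0$ satisfies $J(U)-J(U^\star)\ge\mu D$.
\end{assumption}

\begin{assumption}[Controllability]\label{as_ctrl}
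There are \emph{cuts} $0=k_0<\dots<k_n=N$ with $k_{i+1}-k_i\le m$ and the following property. Let \emph{window} $i$ consist of the stages $k_i\le k<k_{i+1}$. Let $G_i(\xi,U_i)$ stack the end state $x_{k_{i+1}}$ and all $h_k(z_k)$ of the window, as functions of its initial state $\xi$ and its inputs $U_i$. In the last window the end state is omitted. Then
\[
\frac{\partial G_i}{\partial U_i}\frac{\partial G_i}{\partial U_i}^{\!\top}\succeq\mu I
\]
along the optimal trajectory.
\end{assumption}

Assumption~\ref{as_growth} quantifies the uniqueness of the minimizer and the second-order sufficient condition (SOSC). Its linear term in $h_k$ expresses strict complementarity. Without active constraints, Assumption~\ref{as_ctrl} is uniform controllability of the linearized system. For a single window it is the linear independence constraint qualification. It does not allow a pure state constraint to be active at an interior cut. Related conditions yield horizon-independent sensitivity bounds for the minimizer itself \cite{Na2020}. For a fixed horizon, neither controllability nor the state term in $d_k$ is a restriction.

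\begin{proposition}\label{prop_fixed}
Let $J:\R^{Nn_u}\to\R$ be continuous with $\liminf_{\|U\|\to\infty}J(U)/\|U\|^2>0$. Let $J$ be $C^{2p+1}$ near its unique global minimizer $U^\star$, with $\nabla^2J(U^\star)\succ0$. Regarded as a one-stage problem with input $U$, it satisfies Assumptions~\ref{as_smooth}--\ref{as_ctrl} for suitable constants.
\end{proposition}
\begin{proof}
The quotient $(J(U)-J(U^\star))/\|U-U^\star\|^2$ is continuous and positive for $U\ne U^\star$. It has a positive lower limit at $U^\star$ and at infinity, so its infimum is positive. This gives Assumption~\ref{as_growth}. Assumption~\ref{as_smooth} holds on a small ball, and Assumption~\ref{as_ctrl} is void.
\end{proof}

\section{MPPI Solution Methods}\label{sec_mppi}

\subsection{Standard MPPI}
Suppose first that the stage cost is a state cost plus $\frac12u^\top Ru$. MPPI with temperature $\lambda>0$ and scaling $\beta>0$ draws the inputs independently from $\mathcal N(0,\tau^2R^{-1})$, where
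\[
\tau:=\sqrt\lambda\,\beta .
\]
A trajectory with accumulated state cost $s$ receives the weight $e^{-s/\tau^2}$. As in \cite[Sec.~IV]{Homburger2025}, the infinite-sample weighted mean is
\begin{equation}\label{eq_mppi}
\tilde U(\beta)=\big(\tilde u_0(\beta),\dots,\tilde u_{N-1}(\beta)\big)=\frac{\int U\,e^{-J(U)/\tau^2}\dd U}{\int e^{-J(U)/\tau^2}\dd U}.
\end{equation}
We take \eqref{eq_mppi} as the definition for all problems of Section~\ref{sec_ocp}. Inadmissible samples have weight zero. Both integrals converge absolutely by Assumption~\ref{as_growth}.

\subsection{Extrapolated MPPI}
Deterministic MPPI evaluates \eqref{eq_mppi} along a geometric sequence of scales. Classical Richardson extrapolation combines $p$ of these values into
\begin{equation}\label{eq_rich}
\tilde U^{[p]}(\beta)=\sum_{l=0}^{p-1}\alpha_l\,\tilde U(2^{-l/2}\beta),\qquad \alpha_l=\prod_{l'\ne l}\big(1-2^{l'-l}\big)^{-1}.
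\end{equation}
By Lagrange interpolation at zero, $\sum_l\alpha_l=1$ and $\sum_l\alpha_l2^{-ls}=0$ for $1\le s<p$. The first two cases are $\tilde U^{[1]}=\tilde U$ and $\tilde U^{[2]}(\beta)=2\tilde U(\beta/\sqrt2)-\tilde U(\beta)$.

\subsection{MPPI in Closed Loop}
At time $k$ and state $x_k$, the \emph{shrinking-horizon controller} evaluates \eqref{eq_rich} for the tail problem $(k,x_k)$ and applies the first input. We denote the resulting input trajectory by $U^{[p]}_{\mathrm{cl}}(\beta)$.

\section{Investigation of Suboptimality}\label{sec_sub}

We write \eqref{eq_mppi} as a quotient of products of transfer operators, as is customary for chains in statistical mechanics. The key step is to show that these operators are close to rank one in norms weighted by storage functions of the OCP. Errors made in different factors then do not accumulate. Three lemmas prepare Thm.~\ref{thm_main}. The first is an elementary version of the invariant-cone and analyticity arguments of Ruelle \cite{Ruelle1979} and Rugh \cite{Rugh2010}.

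\begin{lemma}[Products of almost rank-one operators]\label{lem_prod}
Let $\mathcal X_0,\dots,\mathcal X_K$ be complex normed spaces with $\mathcal X_0=\mathcal X_K=\mathbb C$. Let $\Gamma\ge1$ and $\eta=1/(32\Gamma^4)$. Let vectors $\varphi_j\in\mathcal X_j$ and linear functionals $\nu_j$ on $\mathcal X_{j+1}$ satisfy
\[
\varphi_0=\varphi_K=1,\qquad\|\varphi_j\|\le1,\qquad\|\nu_j\|\le\Gamma,\qquad|\nu_j(\varphi_{j+1})|\ge1/\Gamma .
\]
Fix an index $j_*$. For linear operators $T_j:\mathcal X_{j+1}\to\mathcal X_j$ and $O:\mathcal X_{j_*+1}\to\mathcal X_{j_*}$, set
\[
\mathcal R(T,O)=\frac{T_0\cdots T_{j_*-1}\,O\,T_{j_*+1}\cdots T_{K-1}1}{T_0\cdots T_{K-1}1}.
\]
If $\|T_j-\varphi_j\nu_j\|\le\eta$ for all $j$, then the denominator is nonzero and $|\mathcal R(T,O)|\le32\Gamma^3\|O\|$. If both $T$ and $T'$ satisfy this condition with $\eta/2$, then
\begin{equation}\label{eq_lip}
|\mathcal R(T,O)-\mathcal R(T',O')|\le32\Gamma^3\Big(\|O-O'\|+\frac{2\|O\|}{\eta}\max_j\|T_j-T_j'\|\Big).
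\end{equation}
\end{lemma}
\begin{proof}
Put $\alpha=1/(2\Gamma^2)$, and let $\nu_{-1}$ be the identity on $\mathbb C$. Call $g\in\mathcal X_j$ good if $\|g-\varphi_j\|\le\alpha$. Call a functional $\psi$ on $\mathcal X_j$ good if $\|\psi-\nu_{j-1}\|\le\alpha$.

A good $g\in\mathcal X_{j+1}$ has $\|g\|\le2$ and $|\nu_j(g)|\ge1/(2\Gamma)$. Therefore $\|T_jg/\nu_j(g)-\varphi_j\|\le4\Gamma\eta\le\alpha$. A good $\psi$ on $\mathcal X_j$ has $\|\psi\|\le2\Gamma$ and $|\psi(\varphi_j)|\ge1/(2\Gamma)$. Therefore $\|\psi T_j/\psi(\varphi_j)-\nu_j\|\le4\Gamma^2\eta\le\alpha$. By induction, the products to the left and right of position $j_*$ are nonzero multiples of a good $\psi$ and a good $g$. The first claim follows from
\[
|\psi T_{j_*}g|\ge\frac1{4\Gamma^2}-4\Gamma\eta\ge\frac1{8\Gamma^2},\qquad|\psi Og|\le4\Gamma\|O\| .
\]

For the second claim let $\Delta=\max_j\|T_j-T_j'\|$. The rational function $s\mapsto\mathcal R(T+s(T'-T),O)$ is bounded by $32\Gamma^3\|O\|$ at all complex $s$ within distance $\eta/(2\Delta)$ of $[0,1]$. Cauchy's estimate for its derivative and linearity in $O$ give \eqref{eq_lip}.
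\end{proof}

We shift coordinates and subtract constants so that $z_k^\star=0$ and $L_k(0)=0$. The next lemma parametrizes a window by $\zeta=(\xi,v,\xi')$, where $\xi$ and $\xi'$ are its initial and end states. In the last window $\xi'$ is absent. Constraints are removed by the classical device of squared slack variables. We take each slack variable two-dimensional, because this preserves Lebesgue measure up to a constant.

\begin{lemma}[Local coordinates]\label{lem_chart}
Let Assumptions~\ref{as_smooth} and \ref{as_ctrl} hold along an admissible reference trajectory, which need not be optimal. There is a uniform $\delta_0\in(0,1]$ such that each window has a $C^{2p+1}$ map $\Psi_i$ and a $C^{2p}$ function $a_i$ on $\{|\zeta|\le\delta_0\}$, with uniformly bounded derivatives, $\Psi_i(0)=0$, and $c\le a_i\le C$. For $0<\delta\le\delta_0$ they have the following properties.
\begin{itemize}
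\item[(i)] $\Psi_i(\zeta)$ is an admissible trajectory on the window from $\xi$ to $\xi'$, and it satisfies $c\|\zeta\|^2\le D\le C\|\zeta\|^2$.
\item[(ii)] Every admissible trajectory on the window with $D\le c\delta^2$ equals $\Psi_i(\zeta)$ for some $|\zeta|\le\delta$.
\item[(iii)] For fixed $\xi$, the input part of $\Psi_i$ carries the measure $a_i(\zeta)\dd v\dd\xi'$ on $\{|\zeta|\le\delta\}$ to Lebesgue measure on the image.
\item[(iv)] If no constraint is active, then $\Psi_i$ is bi-Lipschitz with uniform constants.
\end{itemize}
\end{lemma}
\begin{proof}
Let the rows of $P_i$ be an orthonormal basis of the kernel of $\partial G_i/\partial U_i$ at zero. Consider
\[
(\xi,U_i)\mapsto\big(\xi,G_i(\xi,U_i),P_iU_i\big)=:(\xi,\xi',s,w),
\]
where $s$ collects the values of the active constraints. A window has at most $m$ stages. Hence, on a ball of uniform radius, the trajectory stays in the balls $\mathcal B_k$ and this map has uniformly bounded derivatives up to order $2p+1$. By Assumption~\ref{as_ctrl}, its Jacobian at zero has a uniformly bounded inverse. The inverse function theorem makes it a diffeomorphism between neighborhoods of zero that contain balls of uniform radius, with uniform derivative and Lipschitz bounds in both directions. In these neighborhoods, admissibility is equivalent to $s\ge0$.

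Substitute $s_l=\|\sigma_l\|^2$ with $\sigma_l\in\R^2$, put $v=(w,\sigma)$, and let $\Psi_i(\zeta)$ be the resulting trajectory. Near zero we have
\[
D=\sum_k\|z_k\|^2+\|\sigma\|^2,\qquad\|(\xi,\xi',w)\|^2\le C\sum_k\|z_k\|^2,\qquad\|z_k\|\le C\|\zeta\| .
\]
This gives (i) and (ii). The map $\sigma_l\mapsto\|\sigma_l\|^2$ carries Lebesgue measure on $\R^2$ to $\pi$ times Lebesgue measure on $[0,\infty)$. Moreover, $|\zeta|$ depends on $\sigma$ only through $s$. Thus (iii) holds with $a_i=\pi^{-\dim s}\,|\det\partial U_i/\partial(\xi',s,w)|$. Without active constraints no substitution takes place, which gives (iv).
\end{proof}

Let $S_i(\zeta)$ be the cost of window $i$ along $\Psi_i(\zeta)$. With $\xi_0=0$ and $Y=(v_0,\xi_1,v_1,\dots,\xi_{n-1},v_{n-1})$, the overall cost on the box $|Y|\le\delta_0$ becomes
\[
\hat J(Y)=\sum_{i=0}^{n-1}S_i(\xi_i,v_i,\xi_{i+1}).
\]
Each subvector occurs in at most two terms. Consequently,
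\begin{equation}\label{eq_hess}
\|\nabla^2\hat J(Y)\|\le C,\qquad\|\nabla^2\hat J(Y)-\nabla^2\hat J(0)\|\le C|Y| .
\end{equation}
These bounds also hold for partial sums and with $\xi_0$ as an additional variable. The last lemma uses cost rotation \cite{Diehl2011} and the storage functions of dissipativity theory \cite{Willems1972}.

\begin{lemma}[Storage functions]\label{lem_store}
Let Assumptions~\ref{as_smooth}--\ref{as_ctrl} hold. Then $\nabla\hat J(0)=0$ and $\nabla^2\hat J(0)\succeq cI$. The stage costs can be modified, leaving $J$ unchanged and changing each tail cost only by a function of its initial state, so that $\nabla S_i(0)=0$ for all $i$. After this modification there are functions $W_k:\R^{n_x}\to[-\infty,\infty]$ with $W_k\le V_k$, $W_k(0)=0$, and $W_N=0$, such that every admissible piece from $x$ at time $k$ to $y$ at time $k'$ satisfies
\begin{equation}\label{eq_diss}
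\sum_{l=k}^{k'-1}L_l(z_l)+W_{k'}(y)\ge W_k(x)+\mu D .
\end{equation}
Moreover, for $0<i<n$ and $\|\xi\|\le\delta_0$,
\begin{equation}\label{eq_Wloc}
-C\|\xi\|^2\le W_{k_i}(\xi)\le V_{k_i}(\xi)\le C\|\xi\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assumption~\ref{as_growth} and Lemma~\ref{lem_chart}(i) give $\hat J(Y)\ge c\|Y\|^2$. Since $\hat J(0)=0$, the first claim follows.

Put $\pi_i=\nabla_\xi S_i(0)$, so that $\|\pi_i\|\le C$. Stationarity means $\nabla_vS_i(0)=0$ and $\nabla_{\xi'}S_i(0)=-\pi_{i+1}$. Subtract $\pi_i^\top x$ from $L_{k_i}$ for $0\le i<n$, and add $\pi_i^\top f_{k_i-1}(z)$ to $L_{k_i-1}$ for $0<i<n$. The added terms telescope, $M$ is replaced by a uniform constant, and now $\nabla S_i(0)=0$.

Define $W_k(x)$ as the infimum of $\sum_{l\ge k}(L_l-\mu d_l)(z_l)$ over the admissible tails from $(k,x)$. Then $W_k\le V_k$, and \eqref{eq_diss} follows by concatenating trajectories. A tail from $(k,0)$ can be preceded by the optimal trajectory, so Assumption~\ref{as_growth} gives $W_k(0)=0$. The upper bound in \eqref{eq_Wloc} follows by continuing $\Psi_i(\xi,0,0)$ with the optimal trajectory. The lower bound is \eqref{eq_diss} for the piece $\Psi_{i-1}(0,0,\xi)$.
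\end{proof}

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_smooth}--\ref{as_ctrl} hold. There are uniform constants $\beta_0,C>0$, and vectors $b_{k,s}$ that are independent of $\beta$ and satisfy $\|b_{k,s}\|\le C$, such that
\begin{equation}\label{eq_main}
\max_{0\le k<N}\Big\|\tilde u_k(\beta)-u_k^\star-\sum_{s=1}^{p-1}b_{k,s}\beta^{2s}\Big\|\le C\beta^{2p}\qquad\text{for }0<\beta\le\beta_0 .
\end{equation}
In particular, for these $\beta$,
\begin{equation}\label{eq_main2}
\max_k\|\tilde u_k(\beta)-u_k^\star\|\le C\beta^2,\qquad\max_k\|\tilde u^{[p]}_k(\beta)-u_k^\star\|\le C\beta^{2p}.
\end{equation}
\end{theorem}

\begin{proof}
The bounds \eqref{eq_main2} follow from \eqref{eq_main} and \eqref{eq_rich}. To prove \eqref{eq_main}, fix one scalar component $u$ of one input $u_k$, and let $\tilde u$ be the corresponding component of \eqref{eq_mppi}. We use the costs of Lemma~\ref{lem_store}, assume $\tau\le1$, and put $q=2p-1$.

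\textbf{Step 1: Blocks.}
Let $\ell\ge3$ be an integer, to be chosen in Step~5. Until then, $c$ and $C$ do not depend on $\ell$, while $C_\ell$ may. Group the windows into consecutive blocks $j=0,\dots,K-1$ of $\ell$ windows each, and join any remaining windows to the last block. If $n<\ell$, use a single block.

Write the coordinates of block $j$ as $\theta=(x,\omega,y)$. Here $x$ and $y$ are its initial and end states, and $\omega$ collects its $v_i$ and its interior $\xi_i$. The variable $x$ of the first block and the variable $y$ of the last block are absent. We regard them as ranging over the single point $0$, which has unit mass. Let $\Phi_j(\theta)$ be the sum of the $S_i$ over the block, and let $\bar a_j(\theta)$ be the product of the $a_i$. Since $\Phi_j(0)=0$ and $\nabla\Phi_j(0)=0$, the function
\[
\Phi_j^t(\theta):=t^{-2}\Phi_j(t\theta)=\int_0^1(1-s)\,\theta^\top\nabla^2\Phi_j(st\theta)\,\theta\dd s
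\]
is $C^q$ in the real variable $t$, including at $t=0$. There it equals the quadratic form $Q_j(\theta)=\frac12\theta^\top\nabla^2\Phi_j(0)\theta$.

Put $w_j(x)=\tau^{-2}W_k(\tau x)$, where $k$ is the first stage of block $j$, and put $w_K=0$. For $|\theta|\le\delta_0/\tau$, the values $w_j(x)$ and $w_{j+1}(y)$ are finite by \eqref{eq_Wloc}. By \eqref{eq_diss} and Lemma~\ref{lem_chart}(i),
\[
\Phi_j^\tau(\theta)+w_{j+1}(y)-w_j(x)\ge2c_1\|\theta\|^2
\]
for a uniform $c_1>0$. By \eqref{eq_hess}, $|\Phi_j^t(\theta)-Q_j(\theta)|\le C|t|\,|\theta|\,\|\theta\|^2$. We can therefore fix a uniform $\delta\le\delta_0$, independent of $\ell$, such that
\begin{equation}\label{eq_dom}
\Phi_j^t(\theta)+w_{j+1}(y)-w_j(x)\ge c_1\|\theta\|^2\qquad\text{for }t\in[-\tau,\tau],\ |\theta|\le\delta/\tau .
\end{equation}

\textbf{Step 2: Transfer operators.}
Let $\mathcal X_j$ consist of the restrictions to $\{w_j>-\infty\}$ of complex Borel functions $g$ that are bounded there by a multiple of $e^{-w_j}$. The least such multiple is the norm $\|g\|$. This definition requires no regularity of $w_j$, and $\mathcal X_0=\mathcal X_K=\mathbb C$.

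The matrix $H_j=\nabla^2_\omega Q_j$ is a principal submatrix of $\nabla^2\hat J(0)$, so $cI\preceq H_j\preceq CI$. Hence $\gamma_j:=\bar a_j(0)\int e^{-\omega^\top H_j\omega/2}\dd\omega$ lies between $1/C_\ell$ and $C_\ell$. Define
\begin{equation}\label{eq_T}
(T_jg)(x)=\frac1{\gamma_j\tau^{\dim(\omega,y)}}\int\exp\Big(-\tau^{-2}\sum_lL_l(z_l)\Big)\,g(x_{\mathrm{end}}/\tau)\dd U_{\mathrm{block}} .
\end{equation}
The integral is over the admissible inputs of block $j$ from the state $\tau x$, the sum is over its stages, and $x_{\mathrm{end}}$ is its end state. In the last block $g$ is a constant. If $w_j(x)>-\infty$, then \eqref{eq_diss} shows that $w_{j+1}(x_{\mathrm{end}}/\tau)>-\infty$ and that the integrand is bounded by
\begin{equation}\label{eq_integrand}
\|g\|\,e^{-w_j(x)}\,e^{-\mu D/\tau^2}.
\end{equation}
Thus $T_j$ maps $\mathcal X_{j+1}$ boundedly into $\mathcal X_j$. Let $j_*$ be the block containing $u$. Define $O$ like $T_{j_*}$, with the additional factor $u/\tau$ in the integrand. Fubini's theorem gives
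\begin{equation}\label{eq_ratio}
\tilde u=\tau\,\mathcal R(T,O).
\end{equation}

\textbf{Step 3: Polynomial approximation.}
Split \eqref{eq_T} according to whether every window trajectory lies in $\Psi_i(\{|\zeta|\le\delta\})$. If one does not, then $D\ge c\delta^2$ by Lemma~\ref{lem_chart}(ii), and so $e^{-\mu D/\tau^2}\le e^{-c/\tau^2}e^{-\mu D/2}$. The integral of $(1+|u|)e^{-\mu D/2}$ over the inputs of the block is at most $C_\ell$. By \eqref{eq_integrand}, this part of $T_j$ and of $O$ has norm at most $C_\ell\tau^{-C_\ell}e^{-c/\tau^2}$, which is at most $C_\ell\tau^q$ after enlarging $C_\ell$.

In the other part, apply Lemma~\ref{lem_chart}(iii) window by window and rescale the coordinates by $\tau$. This gives
\[
\gamma_j^{-1}\int\one\{|\theta|\le\delta/\tau\}\,\kappa_j(\tau,\theta)\,g(y)\dd\omega\dd y,\qquad\kappa_j(t,\theta):=\bar a_j(t\theta)\,e^{-\Phi_j^t(\theta)} .
\]
For $O$ the kernel is $\kappa^O(t,\theta)=\kappa_{j_*}(t,\theta)\,u(t\theta)/t$. Here $u(\cdot)$ is the chosen input component in local coordinates, so that $u(t\theta)/t=\int_0^1\nabla u(st\theta)^\top\theta\dd s$.

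Both kernels are $C^q$ in $t$. Their $t$-derivatives up to order $q$ are bounded by $C_\ell(1+\|\theta\|)^{3q+1}e^{-\Phi_j^t(\theta)}$. By \eqref{eq_dom}, either kernel $\kappa$ therefore satisfies
\begin{equation}\label{eq_kernel}
|\partial_t^s\kappa(t,\theta)|\,e^{w_j(x)-w_{j+1}(y)}\le C_\ell\,e^{-c_1\|\theta\|^2/2}\qquad\text{for }0\le s\le q,\ t\in[-\tau,\tau],\ |\theta|\le\delta/\tau .
\end{equation}
For a radius $R>0$ and \emph{complex} $t$, define
\begin{equation}\label{eq_poly}
\big(T_j^R(t)g\big)(x)=\gamma_j^{-1}\int\one\{|\theta|\le R\}\sum_{s=0}^{q-1}\frac{t^s}{s!}\,\partial_t^s\kappa_j(0,\theta)\,g(y)\dd\omega\dd y ,
\end{equation}
and define $O^R(t)$ likewise from $\kappa^O$. To bound the norm of such an operator, multiply the modulus of its kernel by $e^{w_j(x)-w_{j+1}(y)}$, integrate a majorant over $(\omega,y)$, and take the supremum over $x$. Thus \eqref{eq_kernel} and Taylor's theorem give, for $R\le R'\le\delta/\tau$ and $|t|\le1$,
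\begin{align}
\|T_j-T_j^{\delta/\tau}(\tau)\|&\le C_\ell\tau^q,\label{eq_E1}\\
\|T_j^R(t)-T_j^R(0)\|&\le C_\ell|t|,\label{eq_E2}\\
\|T_j^R(t)-T_j^{R'}(t)\|&\le C_\ell e^{-c_1R^2/4}.\label{eq_E3}
\end{align}
The same bounds hold for $O$, and $\|O^R(t)\|\le C_\ell$.

\textbf{Step 4: Rank-one approximation.}
Completing the square gives
\[
Q_j(\theta)=\bar Q_j(x,y)+\tfrac12(\omega-\omega^\circ)^\top H_j(\omega-\omega^\circ),\qquad\bar Q_j(x,y)=\tfrac12x^\top A_jx+x^\top E_jy+\tfrac12y^\top B_jy ,
\]
where $\|\omega^\circ\|\le C(\|x\|+\|y\|)$ and $\|A_j\|,\|B_j\|\le C$. The cross term is present only if $0<j<K-1$, and then $E_j=-\nabla^2_{x\omega}Q_j\,H_j^{-1}\,\nabla^2_{\omega y}Q_j$.

We bound $E_j$ by the usual argument for inverses of band matrices \cite{Demko1984}. If $(\xi_i,v_i)$ is treated as one group, then $H_j$ is block tridiagonal with $\ell$ groups. The variable $x$ is coupled only to the first two groups, and $y$ only to the last. In the series $H_j^{-1}=C^{-1}\sum_{s\ge0}(I-H_j/C)^s$, the terms with $s<\ell-2$ therefore do not contribute to $E_j$. Hence
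\[
\|E_j\|\le C\vartheta^\ell
\]
for a uniform $\vartheta\in(0,1)$ that does not depend on $\ell$.

Let $r=c_2\delta/\tau$, where the uniform constant $c_2\le1$ is so small that $\|x\|,\|y\|\le r$ implies $\|\omega^\circ\|\le\delta/(2\tau)$. For such $x$ and $y$, inequality \eqref{eq_dom} at $t=0$ and $\omega=\omega^\circ$ gives
\begin{equation}\label{eq_dom2}
\bar Q_j(x,y)+w_{j+1}(y)-w_j(x)\ge c_1(\|x\|^2+\|y\|^2).
\end{equation}
Since $w_j(0)=w_{j+1}(0)=0$, the cases $y=0$ and $x=0$ read
\begin{equation}\label{eq_dom3}
\tfrac12x^\top A_jx-w_j(x)\ge c_1\|x\|^2,\qquad\tfrac12y^\top B_jy+w_{j+1}(y)\ge c_1\|y\|^2 .
\end{equation}
Define $\varphi_K=1$ and, for $j<K$,
\[
\varphi_j(x)=\one\{\|x\|\le r\}\,e^{-x^\top A_jx/2},\qquad\nu_j(g)=\int_{\|y\|\le r}e^{-y^\top B_jy/2}g(y)\dd y .
\]
By \eqref{eq_dom3}, $\|\varphi_j\|\le1$ and $\|\nu_j\|\le C$. If $\tau$ is so small that $r\ge1$, then $\nu_j(\varphi_{j+1})\ge\int_{\|y\|\le1}e^{-C\|y\|^2}\dd y\ge c$. So the conditions of Lemma~\ref{lem_prod} on $\varphi_j$ and $\nu_j$ hold with a uniform $\Gamma$ that is independent of $\ell$ and $\tau$.

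We pass from $T_j^{\delta/\tau}(0)$ to $\varphi_j\nu_j$ in three moves.
\begin{itemize}
\item Restrict the kernel to $\|x\|,\|y\|\le r$. By \eqref{eq_kernel}, the operator changes by at most $C_\ell e^{-c/\tau^2}$ in norm.
\item Extend the integration over $\omega$ to the whole space. The added points satisfy $\|\omega-\omega^\circ\|\ge\delta/(2\tau)$. By \eqref{eq_dom2}, the change is again at most $C_\ell e^{-c/\tau^2}$. By the choice of $\gamma_j$, the kernel in $(x,y)$ is now $e^{-\bar Q_j(x,y)}$.
\item Delete the cross term. We use $|e^{-a-b}-e^{-a}|\le|b|\max\{e^{-a-b},e^{-a}\}$ together with \eqref{eq_dom2} and \eqref{eq_dom3}. The weighted kernel changes by at most $\|E_j\|\,\|x\|\,\|y\|\,e^{-c_1(\|x\|^2+\|y\|^2)}$.
\end{itemize}
Altogether,
\begin{equation}\label{eq_E4}
\|T_j^{\delta/\tau}(0)-\varphi_j\nu_j\|\le C\vartheta^\ell+C_\ell e^{-c/\tau^2}.
\end{equation}

\textbf{Step 5: Expansion.}
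The constant $\eta$ of Lemma~\ref{lem_prod} does not depend on $\ell$. Fix $\ell$ so that the first term in \eqref{eq_E4} is at most $\eta/4$. From now on $C_\ell$ is uniform. By \eqref{eq_E1}--\eqref{eq_E3} and \eqref{eq_E4}, there are uniform $R_0$, $t_0\le1$, and $\tau_0\le\min\{t_0/2,\delta/R_0\}$ with the following property. If $\tau\le\tau_0$, $R_0\le R\le\delta/\tau$, and $|t|\le t_0$, then $T_j$ and $T_j^R(t)$ are within $\eta/2$ of $\varphi_j\nu_j$ for all $j$.

Put $F_R(t)=\mathcal R(T^R(t),O^R(t))$. This is a quotient of polynomials in $t$. It does not depend on $\tau$, because $\tau$ enters the norms but not the kernels in \eqref{eq_poly}. Given $R_0\le R\le R'$, apply Lemma~\ref{lem_prod} and \eqref{eq_E3} with any $\tau\le\min\{\tau_0,\delta/R'\}$. This shows that $F_R$ is holomorphic on $|t|<t_0$, and that there
\[
|F_R(t)|\le C,\qquad|F_R(t)-F_{R'}(t)|\le Ce^{-c_1R^2/4}.
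\]
Hence $F_R$ converges as $R\to\infty$ to a holomorphic function $F$, with $|F|\le C$ and $|F_R-F|\le Ce^{-c_1R^2/4}$.

The kernels satisfy $\kappa_j(-t,-\theta)=\kappa_j(t,\theta)$ and $\kappa^O(-t,-\theta)=-\kappa^O(t,\theta)$. Their Taylor polynomials in $t$ inherit these symmetries. Changing the sign of all integration variables shows that $F_R$ is odd, and so $F$ is odd. By Cauchy's estimates,
\[
F(t)=\sum_{s=1}^{p-1}F_{2s-1}t^{2s-1}+e(t),\qquad|F_{2s-1}|\le C,\qquad|e(t)|\le C|t|^{2p-1}\quad\text{for }|t|\le t_0/2,
\]
where $F_{2s-1}$ here denotes the Taylor coefficient of $F$ of order $2s-1$. Finally, \eqref{eq_ratio}, \eqref{eq_lip}, and \eqref{eq_E1} give, for $\tau\le\tau_0$,
\[
|\tilde u-\tau F(\tau)|\le\tau\,|\mathcal R(T,O)-F_{\delta/\tau}(\tau)|+\tau\,|F_{\delta/\tau}(\tau)-F(\tau)|\le C\tau^{q+1}=C\tau^{2p}.
\]
Substituting $\tau=\sqrt\lambda\beta$ proves \eqref{eq_main} for the chosen component. No constant depends on this choice.
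\end{proof}

We turn to the cost. For $p=1$, the next result is the horizon-independent counterpart of \cite[Cor.~1.1]{Homburger2025}. Its closed-loop part uses a Lyapunov argument of the kind familiar from economic model predictive control \cite{Diehl2011}.

\begin{corollary}\label{cor_value}
Let Assumptions~\ref{as_smooth}--\ref{as_ctrl} hold, and let no constraint be active. There are uniform $\beta_0,C>0$ such that the following holds for $0<\beta\le\beta_0$.
\begin{itemize}
\item[(a)] The shrinking-horizon closed loop is well defined and admissible, and
\[
\max_k\|z_k-z_k^\star\|\le C\beta^{2p},\qquad J\big(U^{[p]}_{\mathrm{cl}}(\beta)\big)-J(U^\star)\le CN\beta^{4p}.
\]
\item[(b)] If in addition $\big\|\frac{\partial f_{l-1}}{\partial x}(z_{l-1}^\star)\cdots\frac{\partial f_k}{\partial x}(z_k^\star)\big\|\le M(1-\mu)^{l-k}$ for all $k<l$, then also
\[
J\big(\tilde U^{[p]}(\beta)\big)-J(U^\star)\le CN\beta^{4p}.
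\]
\end{itemize}
\end{corollary}
\begin{proof}
Put $\varepsilon=\beta^{2p}$. In (b), all inputs have norm at most $C\varepsilon$. Suppose that the states before time $l$ have norm at most $C_1\varepsilon$. Variation of constants gives $\|x_l\|\le C(\varepsilon+C_1^2\varepsilon^2)$. For $C_1=2C$ and small $\varepsilon$, induction yields $\|z_k\|\le C\varepsilon$ for all $k$. By Lemma~\ref{lem_chart}, the trajectory has local coordinates with $\|Y\|^2\le CN\varepsilon^2$. Now (b) follows from $\nabla\hat J(0)=0$ and \eqref{eq_hess}.

For (a), use the costs of Lemma~\ref{lem_store}, which leave the controller unchanged. Where $W_k$ is finite, put $\Lambda_k=V_k-W_k\ge0$.

\textbf{Tail problems.}
Let $\Lambda_k(x)\le\eta_1$, with a small uniform $\eta_1$ to be determined. We show that the tail problem $(k,x)$ satisfies Assumptions~\ref{as_smooth}--\ref{as_ctrl} with uniform constants. Use the cuts strictly between $k$ and $N$, except for the first of them. With these windows, the zero trajectory satisfies the assumptions for the tail problem $(k,0)$, with $2m$ in place of $m$. If the first window is not the last, it ends with a complete original window that does not contain stage $k$. Its end state is thus controllable without using $u_k$.

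Take local coordinates for these windows. By Lemma~\ref{lem_store} and \eqref{eq_hess}, the tail cost is uniformly strongly convex in $Y$ on a box $|(\xi_0,Y)|\le\delta_1$ of uniform size. By \eqref{eq_diss}, every admissible tail $z$ from $x$, with cost $J_k(z)$, satisfies
\begin{equation}\label{eq_tail}
J_k(z)-V_k(x)\ge\mu D(z)-\eta_1 .
\end{equation}
For small $\eta_1$, Lemma~\ref{lem_chart}(ii) places all tails with $J_k(z)\le V_k(x)+\eta_1$ in the box of size $\delta_1/2$. So a global minimizer $z^\circ$ exists in the interior of the larger box, and $D(z^\circ)\le\eta_1/\mu$.

Inside the box, strong convexity and Lemma~\ref{lem_chart}(iv) give $J_k(z)-V_k(x)\ge c\sum_l\|z_l-z_l^\circ\|^2$. Outside it, we have $D(z)\ge c\delta_1^2\ge2\eta_1/\mu$ for small $\eta_1$. Then \eqref{eq_tail} gives
\[
J_k(z)-V_k(x)\ge\tfrac\mu2D(z)\ge\tfrac\mu4\big(D(z)+D(z^\circ)\big)\ge\tfrac\mu{16}\sum_ld_l(z_l-z_l^\circ),
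\]
because $d_l(z-z')\le4d_l(z)+4d_l(z')$. This proves Assumption~\ref{as_growth} around $z^\circ$. Since $\max_l\|z_l^\circ\|^2\le\eta_1/\mu$, Assumptions~\ref{as_smooth} and \ref{as_ctrl} hold there with $\rho/2$ and $\mu/2$ for small $\eta_1$.

\textbf{One step.}
By Thm.~\ref{thm_main}, the input $u$ applied at $(k,x)$ satisfies $\|u-u_k^\circ\|\le C\varepsilon$. Replace $u_k^\circ$ by $u$. If the first window is not the last, the implicit function theorem lets us change its other inputs by at most $C\varepsilon$ so that its end state is restored. In either case, for small $\varepsilon$, we obtain an admissible tail whose coordinates are within Euclidean distance $C\varepsilon$ of those of $z^\circ$. The gradient in $Y$ vanishes at $z^\circ$, so \eqref{eq_hess} gives
\begin{equation}\label{eq_adv}
L_k(x,u)+V_{k+1}(f_k(x,u))-V_k(x)\le C\varepsilon^2 .
\end{equation}

\textbf{Induction.}
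We have $\Lambda_0(x_0)=0$. As long as $\Lambda_k(x_k)\le\eta_1$, inequalities \eqref{eq_diss} and \eqref{eq_adv} show that $W_{k+1}(x_{k+1})$ is finite and that
\begin{equation}\label{eq_lyap}
0\le\Lambda_{k+1}(x_{k+1})\le\Lambda_k(x_k)-\mu d_k(z_k)+C\varepsilon^2 .
\end{equation}
We may assume $\eta_1\le\mu\delta_0^2$, so that $\|x_k\|\le\delta_0$. At each original cut, \eqref{eq_Wloc} then gives $\mu d_k(z_k)\ge c\Lambda_k(x_k)$. Thus $\Lambda_k(x_k)$ gains at most $C\varepsilon^2$ per step and is contracted by the factor $1-c$ at least once every $m$ steps. By induction, $\Lambda_k(x_k)\le C\varepsilon^2\le\eta_1$ for all $k$ if $\beta_0$ is small. Now \eqref{eq_lyap} gives $d_k(z_k)\le C\varepsilon^2$, and summing \eqref{eq_adv} over $k$ gives the cost bound.
\end{proof}

For regulation problems, it suffices to impose uniqueness and SOSC once, on the infinite-horizon problem. We state this in the original, unshifted coordinates.

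\begin{corollary}\label{cor_reg}
Consider an unconstrained problem without terminal cost and with time-invariant $f,L\in C^{2p+1}$. Let $f(0)=0$, $L(0)=0$, and $L(z)\ge\mu_0\|z\|^2$ for some $\mu_0>0$, and let the linearization of $f$ at zero be controllable. Suppose that the infinite-horizon problem from $\overline x_0$ has a finite value $V^\infty$ and a unique minimizing trajectory $z^\infty$. Suppose also that SOSC holds in the form
\[
\sum_{k\ge0}L(z_k)-V^\infty\ge\mu_0\sum_{k\ge0}\|z_k-z_k^\infty\|^2
\]
for all trajectories from $\overline x_0$ in an $\ell^2$-neighborhood of $z^\infty$. Then Thm.~\ref{thm_main} and Corollary~\ref{cor_value}(a) hold for all sufficiently large $N$, with $C$ and $\beta_0$ independent of $N$.
\end{corollary}
\begin{proof}
We verify Assumptions~\ref{as_smooth}--\ref{as_ctrl}. In this proof, constants may depend on $f$, $L$, and $\overline x_0$, but not on $N$. Since $z_k^\infty\to0$, Assumptions~\ref{as_smooth} and \ref{as_ctrl} hold along $z^\infty$ with $k_i=\bar k+in_x$ for $i\ge1$ and a large fixed $\bar k$. For horizon $N$, keep the cuts below $N$. Take local coordinates around $z^\infty$, using the same ones for all horizons except in the last window.

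\textbf{Local convexity.}
Let $\mathcal Q_i$ be the Hessian form of $S_i$ at zero. For the infinite horizon, SOSC gives $\sum_i\mathcal Q_i\ge c\|Y\|^2$ for all finitely supported $Y$. Further, $\nabla L(z_k^\infty)\to0$ and $\nabla^2L(z_k^\infty)\to\nabla^2L(0)\succeq2\mu_0I$. By the chain rule and Lemma~\ref{lem_chart}(iv), there is $i_0\ge1$ with $\mathcal Q_i(\zeta)\ge c\|\zeta\|^2$ for $i\ge i_0$. This also holds if $i$ is the last window of a finite horizon.

Given $Y$ for a horizon with $n>i_0$ windows, choose $i_0\le j<n$ with $\|\xi_j\|^2\le\|Y\|^2/(n-i_0)$. Let $Y'$ arise from $Y$ by setting all subvectors after $\xi_j$ to zero. The two bounds above give
\[
\sum_{i<j}\mathcal Q_i\ge c\|Y'\|^2-C\|\xi_j\|^2,\qquad\sum_{i\ge j}\mathcal Q_i\ge c\|Y-Y'\|^2 .
\]
Thus $\nabla^2\hat J(0)\succeq cI$ for large $N$. By \eqref{eq_hess}, $\hat J$ is strongly convex on a box, with size and modulus independent of $N$.

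\textbf{Localization.}
For each $\epsilon>0$ there are $\gamma>0$ and $N_0$ such that every trajectory of length $N\ge N_0$ with $J\le V^\infty+\gamma$ satisfies $\sum_{k<N}\|z_k-z_k^\infty\|^2\le\epsilon$. Otherwise, take counterexamples with $N\to\infty$ and $\gamma\to0$, and extend them by zeros. They are bounded in $\ell^2$, so a subsequence converges at every stage. The limit is a trajectory, and its cost is at most $V^\infty$ by Fatou's lemma. Hence it is $z^\infty$. By Scheff\'e's lemma the sequences of stage costs converge in $\ell^1$. Since $L(z)\ge\mu_0\|z\|^2$, the trajectories converge in $\ell^2$, a contradiction.

\textbf{Growth.}
A minimizer $U^\star$ for horizon $N$ exists by coercivity, and $J(U^\star)\le V^\infty$. For small $\epsilon$, all trajectories with $J\le V^\infty+\gamma$ lie in the interior of the box, and Assumptions~\ref{as_smooth} and \ref{as_ctrl} carry over from $z^\infty$ to $z^\star$. Inside the box, Assumption~\ref{as_growth} follows from strong convexity. Outside it we have $J>V^\infty+\gamma$, and therefore
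\[
J-J(U^\star)\ge\frac{\gamma J}{V^\infty+\gamma}\ge\frac{\gamma\mu_0}{4(V^\infty+\gamma)}\sum_k\|z_k-z_k^\star\|^2 .\qedhere
\]
\end{proof}

\section{Alternatives and Computational Effort}\label{sec_alt}

Among the \textbf{analyses of MPPI}, the closest is \cite{Homburger2025}. By Proposition~\ref{prop_fixed}, Thm.~\ref{thm_main} contains its bound for costs that are $C^3$ near the minimizer. The theorem in \cite{Homburger2025} is stated for continuously differentiable costs with SOSC, but its proof uses a lemma for analytic functions. Example~D below shows that $C^2$ is not enough. Fiedler and Borghi \cite{Fiedler2026} study the MPPI iteration with a fixed covariance. Their explicit inverse temperature threshold \cite[Cor.~4]{Fiedler2026} contains terms proportional to the dimension $Nn_u$, one of which does not depend on the accuracy. Lei, Ne\v{s}i\'c, and Pu \cite[Props.~5 and 10]{Lei2026} obtain bias bounds and closed-loop recurrence with a temperature chosen after the horizon. Both papers allow nonsmoothness at the minimizer and treat finite sample sizes. Our results do not replace theirs in these respects. For nonsmooth weakly convex costs, the sharp rate is the square root of the temperature \cite{Morales2026}, which corresponds to first order in $\beta$.

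General \textbf{high-dimensional Laplace expansions} apply when $(Nn_u)^2\tau^2$ is small \cite{Katsevich2024}. They have recently been extended up to the concentration threshold, where $Nn_u\tau^2$ is small \cite{Katsevich2026}. They need no stage structure. Thm.~\ref{thm_main} uses this structure and imposes no relation between $N$ and $\tau$.

\textbf{Locality} is also used by Cui, Liu, and Tong \cite{Cui2024}, who bound errors of marginals independently of the dimension. They verify their locality condition for classes of strongly log-concave densities. For nonconvex lattice spin systems at low temperature, correlation asymptotics are obtained in \cite{Bach2000}, typically for a single extremal point, and in \cite{Bach2004} for several local minima under weak coupling. We assume neither convexity nor weak coupling. The storage functions control the distant trajectories, including those that pass through discontinuities.

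Regarding \textbf{computational effort}, our results show that under Assumptions~\ref{as_smooth}--\ref{as_ctrl} a bias of $\epsilon$ per stage is reached with $\beta$ of order $\epsilon^{1/(2p)}$ and $p$ evaluations of \eqref{eq_mppi}, whatever the horizon. They do not bound the number of samples needed to estimate \eqref{eq_mppi}, which may grow rapidly with $N$. We have not tried to optimize the constants.

\section{Analytical Examples}\label{sec_ex}

In all examples, states and inputs are scalar, and $s$ is a standard normal random variable.

\noindent A) \emph{The orders two and four are attained.}
Let $x_{k+1}=u_k$ and $\overline x_0=0$. Take the input cost $u^2/2$ and the state and terminal cost $x^2+x^3+x^4\ge\frac34x^2$. Then $J(U)=\sum_k(\frac32u_k^2+u_k^3+u_k^4)$, and all assumptions of Corollary~\ref{cor_value} hold with constants independent of $N$. The integrals in \eqref{eq_mppi} factorize, and the open-loop and closed-loop inputs coincide. Substituting $u_k=\tau s/\sqrt3$ gives
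\[
\tilde u_k(\beta)=-\tfrac13\tau^2\,(1+o(1)),\qquad J(\tilde U(\beta))-J(U^\star)=\tfrac16N\tau^4\,(1+o(1)),
\]
as $\tau\to0$, uniformly in $N$. For fixed $\beta$ and $\rho$, the weighted probability of $\{\max_k|u_k|\le\rho\}$ tends to zero as $N\to\infty$. Thm.~\ref{thm_main} therefore covers cases without concentration near $U^\star$.

\smallskip
\noindent B) \emph{Growth in the inputs alone is not enough.}
Let $g:\R\to[0,3]$ be smooth with $g=0$ on $(-\infty,1]$ and $g=3$ on $[2,\infty)$. Consider
\[
x_{k+1}=g(x_k)+\sin u_k+\tfrac13g(-x_k)g(u_k),\qquad\overline x_0=-2 .
\]
Take the input cost $u^2/2$ and a smooth nonnegative state and terminal cost that equals $x^2/2$ for $|x|\le1$ and vanishes for $|x|\ge2$. For every $N$ we have $J(U)\ge\frac12\|U\|^2$, $J(0)=0$, and $\nabla^2J(0)=2I$. So $U^\star=0$ is the unique minimizer, with horizon-independent growth in $U$. Assumptions~\ref{as_smooth} and \ref{as_ctrl} also hold with constants independent of $N$. Nevertheless, for all sufficiently small $\tau$,
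\begin{equation}\label{eq_counter}
\tilde u_0(\beta)\ge\tfrac12\qquad\text{whenever }N\ge1+12/\tau^2 .
\end{equation}
To see this, measure weights relative to $\mathcal N(0,\tau^2I)$. If $u_0\le1$, then $x_{k+1}=\sin u_k$ for all $k$. This event has weight at most $\alpha^{N-1}$, where
\[
\alpha=\mathbb E\exp\big(-\sin^2(\tau s)/(2\tau^2)\big)\to1/\sqrt2\qquad\text{as }\tau\to0 .
\]
It contributes at least $-\tau\alpha^{N-1}$ to the numerator of $\tilde u_0$. If $u_0\ge2$, then all later states lie in $[2,4]$ and no state cost arises. For small $\tau$, the event $u_0>1$ thus has weight $\Omega\ge\mathbb P(\tau s\ge2)\ge e^{-3/\tau^2}$, and it contributes at least $\Omega$ to the numerator. Since $12\log\frac43>3$, we have $\alpha^{N-1}\le(3/4)^{12/\tau^2}=o(\Omega)$. This proves \eqref{eq_counter}. The weights favor a suboptimal route because its cost is flatter over many stages. The state term in Assumption~\ref{as_growth} excludes this effect.

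\smallskip
\noindent C) \emph{Stability cannot replace controllability.}
Let $\overline x_0=0$, $x_1=\one\{u_0>1\}$, and $L_0=u^2/2$. For $k\ge1$, let $x_{k+1}=x_k/2$ and $L_k=u^2/2+\one\{x=0,\,u>1\}$. Assumptions~\ref{as_smooth} and \ref{as_growth} hold with $U^\star=0$, $\rho=1/2$, and $\mu=1/5$, and the linearization is exponentially stable. Relative to $\mathcal N(0,\tau^2I)$, each stage $k\ge1$ has weight $1$ if $u_0>1$, and a fixed weight below $1$ otherwise. For every fixed $\beta$, it follows that $\tilde u_0(\beta)\to\mathbb E[\tau s\mid\tau s>1]>1$ as $N\to\infty$. This example uses discontinuous data and does not settle the case of globally smooth stabilizable systems.

\smallskip
\noindent D) \emph{Smoothness and constraints.}
Let $N=1$. For $0<a<1$, the cost $J(u)=u^2/2+\max\{u,0\}^{2+a}$ is $C^2$ and strongly convex. Dominated convergence gives
\[
\tilde u_0(\beta)=-\tau^{1+a}\,\mathbb E\big[\max\{s,0\}^{3+a}\big]\,(1+o(1)),
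\]
so the second order is lost. For $J(u)=u^2/2$ with the constraint $u\ge0$, we get $\tilde u_0(\beta)=\tau\sqrt{2/\pi}$. Thus the linear term in $h_k$ cannot be dropped from Assumption~\ref{as_growth}. For $J(u)=u+u^2/2$ with $u\ge0$, all three assumptions hold, and both $\tilde u_0(\beta)$ and $J(\tilde u_0(\beta))$ equal $\tau^2(1+o(1))$. Hence the fourth order in Corollary~\ref{cor_value} does not extend to active constraints.

\section{Summary}\label{sec_sum}
A unique nondegenerate minimizer does not keep the bias of infinite-sample MPPI small on long horizons. Local smoothness, growth in inputs and states, and controllability, each with horizon-independent constants, do so. Under these conditions, the bias at every stage is of second order in $\beta$ and has an expansion in $\beta^2$ as far as the smoothness allows, with bounds that do not depend on the horizon. If no constraint is active, the shrinking-horizon closed loop loses a fourth-order amount of cost per stage, and extrapolation raises this order to $4p$ for $C^{2p+1}$ data.

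\begin{thebibliography}{99}

\bibitem{Kappen2005}
H.~J. Kappen, ``Path integrals and symmetry breaking for optimal control theory,'' \emph{J. Stat. Mech.}, vol.~2005, no.~11, 2005.

\bibitem{Williams2018}
G.~Williams, P.~Drews, B.~Goldfain, J.~M. Rehg, and E.~A. Theodorou, ``Information-theoretic model predictive control: Theory and applications to autonomous driving,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~6, pp.~1603--1622, 2018.

\bibitem{Halder2025}
P.~Halder, H.~Homburger, L.~Kiltz, J.~Reuter, and M.~Althoff, ``Trajectory planning with signal temporal logic costs using deterministic path integral optimization,'' in \emph{IEEE Int. Conf. Robot. Autom.}, 2025.

\bibitem{Homburger2025}
H.~Homburger, F.~Messerer, M.~Diehl, and J.~Reuter, ``Optimality and suboptimality of MPPI control in stochastic and deterministic settings,'' \emph{IEEE Control Syst. Lett.}, vol.~9, pp.~763--768, 2025. Statements are cited from arXiv:2502.20953.

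\bibitem{Fiedler2026}
C.~Fiedler and G.~Borghi, ``Semi-global convergence and finite-sample error bounds for model predictive path integral control,'' arXiv:2611.26406, 2026.

\bibitem{Lei2026}
C.~Lei, D.~Ne\v{s}i\'c, and Y.~Pu, ``Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees,'' arXiv:2611.22142, 2026.

\bibitem{Na2020}
S.~Na and M.~Anitescu, ``Exponential decay in the sensitivity analysis of nonlinear dynamic programming,'' \emph{SIAM J. Optim.}, vol.~30, no.~2, 2020.

\bibitem{Ruelle1979}
D.~Ruelle, ``Analyticity properties of the characteristic exponents of random matrix products,'' \emph{Adv. Math.}, vol.~32, pp.~68--80, 1979.

\bibitem{Rugh2010}
H.~H. Rugh, ``Cones and gauges in complex spaces: Spectral gaps and complex Perron--Frobenius theory,'' \emph{Ann. of Math.}, vol.~171, no.~3, 2010.

\bibitem{Diehl2011}
M.~Diehl, R.~Amrit, and J.~B. Rawlings, ``A Lyapunov function for economic optimizing model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~3, pp.~703--707, 2011.

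\bibitem{Willems1972}
J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Demko1984}
S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, vol.~43, pp.~491--499, 1984.

\bibitem{Morales2026}
D.~Morales, P.~P\'erez-Aros, and E.~Vilches, ``Convergence rates for stochastic proximal and projection estimators,'' arXiv:2602.06750, 2026.

\bibitem{Katsevich2024}
A.~Katsevich, ``The Laplace asymptotic expansion in high dimensions,'' arXiv:2406.12706, 2024.

\bibitem{Katsevich2026}
A.~Katsevich and A.~Katsevich, ``High-dimensional Laplace asymptotics up to the concentration threshold,'' arXiv:2602.23151, 2026.

\bibitem{Cui2024}
T.~Cui, S.~Liu, and X.~T. Tong, ``Stein's method for marginals on large graphical models,'' arXiv:2410.11771, 2024.

\bibitem{Bach2000}
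V.~Bach, T.~Jecko, and J.~Sj\"ostrand, ``Correlation asymptotics of classical lattice spin systems with nonconvex Hamilton function at low temperature,'' \emph{Ann. Henri Poincar\'e}, vol.~1, 2000.

\bibitem{Bach2004}
V.~Bach and J.~S. M{\o}ller, ``Correlation at low temperature: II. Asymptotics,'' \emph{J. Stat. Phys.}, vol.~116, 2004.

\end{thebibliography}
\end{document}
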